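# Excess Risk of Adversarial Kernel Training: A Short Proof and the Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Training against feature-space perturbations regularizes a kernel estimator without knowledge of the noise level. The main theorem of Ribeiro et al. (2025) quantifies this through two bounds on the excess risk, one dimension-dependent and one dimension-free. We give a proof of a few lines that needs neither optimality conditions nor a bound on the norm of the estimator. It yields the dimension-dependent bound for every adversarial radius, with improved constants. The dimension-free bound is false as printed, because a condition on the radius is missing. We prove it, with the printed constants, whenever the radius is at least $2/\sqrt3$ times an explicit critical value. Below that value it fails for every sufficiently small target, whatever the kernel and the design.

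## 1 Introduction

Adversarial training fits a model to the worst admissible perturbation of each sample. Ribeiro et al. (2025) place the perturbation in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with feature map $\phi$. Given data $(x_i,y_i)_{i=1}^n$ and a radius $\delta>0$, their estimator minimizes

$$
L(f)=\frac1n\sum_{i=1}^n\max_{\|d\|_{\mathcal H}\le\delta}\big(y_i-\langle f,\phi(x_i)+d\rangle\big)^2. \tag{1}
$$

Their Theorem 1 bounds the in-sample excess risk of this estimator. The hard part of their argument is a separate bound on the estimator's norm, derived from subgradient conditions. The simplest argument we know for a bound of this type, given by Stefansson et al. (2026) for linear models, also passes through a norm bound. We show that this step can be removed.

**Our contributions** are the following. We:

- **Give a short proof:** We compare $L$ at the estimator and at the target, and then use the triangle inequality and $2ab\le a^2+b^2$.
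- **Correct the statement:** One of the two printed bounds has a one-sample counterexample, so the theorem cannot be proved verbatim. We prove that bound under a condition on $\delta$, and the other bound with no added condition.
- **Show that the correction is necessary:** The required radius cannot be lowered by a factor larger than $2/\sqrt3\approx1.155$.
- **Retain the noise adaptivity:** Under Gaussian noise, a radius of order $n^{-1/2}$ that ignores the noise level gives the $n^{-1/2}$ rate.

## 2 Background

Write $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. In these expressions a function stands for its vector of values at $x_1,\dots,x_n$. The kernel matrix is $K_{ij}=\langle\phi(x_i),\phi(x_j)\rangle$.

**Adversarial kernel training.** As $d$ ranges over the ball in (1), $\langle f,d\rangle$ ranges over $[-\delta\|f\|_{\mathcal H},\delta\|f\|_{\mathcal H}]$. This gives the known closed form

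$$
L(f)=\frac1n\sum_{i=1}^n\big(|y_i-f(x_i)|+\delta\|f\|_{\mathcal H}\big)^2. \tag{2}
$$

Throughout, $\hat f$ is any minimizer of this convex function.

**Fixed design.** The observations are $y_i=f^*(x_i)+\sigma w_i$, where $f^*\in\mathcal H$, $\sigma\ge0$ and $\|w\|_n=1$. We set $R=\|f^*\|_{\mathcal H}$ and study the excess risk $\mathcal E=\|\hat f-f^*\|_n^2$.

**Noise complexities.** With suprema over $g\in\mathcal H$, let

$$
\gamma=\sup_{\|g\|_{\mathcal H}\le1}\langle w,g\rangle_n,\qquad \beta=\sup_{\|g\|_n\le1}\langle w,g\rangle_n .
$$

By scaling, every $g\in\mathcal H$ satisfies

$$
|\langle w,g\rangle_n|\le\gamma\|g\|_{\mathcal H},\qquad |\langle w,g\rangle_n|\le\beta\|g\|_n. \tag{3}
$$

## 3 Problem formulation

**The printed statement.** Theorem 1 of Ribeiro et al. (2025) asserts, with no restriction on $\delta$, that

$$
\mathcal E\le\min(\mathcal B_\gamma,\mathcal B_\beta), \tag{4}
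$$

where

$$
\mathcal B_\gamma=4\Big(\frac{2\sigma R}{\delta}+R^2\Big)(\delta+\gamma)^2,\qquad
\mathcal B_\beta=4\sigma\delta R+10\delta^2R^2+16\sigma^2\beta^2 .
$$

**A counterexample.** Take the linear kernel on $\mathbb R$, with $n=1$, $x_1=w_1=\sigma=1$ and $f^*(x)=Rx$. Then $\gamma=1$, and the function $x\mapsto cx$ has loss $(|1+R-c|+\delta|c|)^2$. For $\delta<1$ the unique minimizer is $c=1+R$, so $\mathcal E=1$. With $\delta=1/2$ and $R=1/100$, however, $\mathcal B_\gamma=0.3609$. The same example violates the inequality $\delta\|\hat f\|_{\mathcal H}\le(\delta+\gamma)R$, on which the original proof relies.

**The critical radius.** The missing hypothesis involves the average size of the noise. Define

$$
m=\frac1n\sum_{i=1}^n|w_i|\in(0,1],\qquad \theta=\frac{\gamma}{m\delta}.
$$

We call $\gamma/m$ the critical radius, so $\theta<1$ means that $\delta$ exceeds it. The critical radius depends on neither $\sigma$ nor $f^*$.

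## 4 Generalization bounds

We first treat deterministic noise, then show that the condition on the radius is needed, and then turn to Gaussian noise. Complete proofs are in the appendix.

### 4.1 Deterministic bounds

> **Theorem 1 (Excess risk).** For every $\delta>0$,
>
> $$(1-\theta^2)\,\mathcal E\;\le\;2\sigma R(\gamma+m\delta)+\delta^2R^2\;\le\;\tfrac14\mathcal B_\gamma, \tag{5}$$
>
> $$\mathcal E\;\le\;4\sigma m\delta R+2\delta^2R^2+4\sigma^2\beta^2\;\le\;\mathcal B_\beta. \tag{6}$$
>
> In particular, (4) holds whenever $\theta\le\sqrt3/2$, that is, whenever $\delta\ge\frac{2}{\sqrt3}\,\frac{\gamma}{m}$.

**Why no norm bound is needed.** Expanding (2) at $\hat f$ gives the squared error plus a penalty $2st+t^2$, where $s$ is the mean absolute residual and $t=\delta\|\hat f\|_{\mathcal H}$. For $\theta\le1$, the noise term $2\sigma\langle w,\hat f\rangle_n$ is at most this penalty plus $\theta^2\mathcal E$. Hence $\|\hat f\|_{\mathcal H}$ cancels and never has to be estimated.

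### 4.2 Necessity of the condition on the radius

> **Proposition 2 (Failure below and near the critical radius).**
>
> (a) Fix any kernel, design, $w$, $\sigma>0$ and $\delta$ with $\theta>1$. Let $g$ satisfy $\|g\|_{\mathcal H}=1$ and $\langle w,g\rangle_n=\gamma$. Then, for every $f^*$,
>
> $$\sqrt{\mathcal E}\ge\frac{\sigma q^2}{2}-\delta R,\qquad\text{where}\quad q=\frac{\gamma-m\delta}{\|g\|_n+\delta}>0 .$$
>
> Consequently $\mathcal E/\mathcal B_\gamma\to\infty$ as $R\to0$.
>
> (b) The ratio $\mathcal E/\mathcal B_\gamma$ is unbounded over instances with $\theta=1$. It also tends to infinity along a family of instances with $\theta\uparrow1$.

Together with (5), this shows that a bound $\mathcal E\le C(\theta)\,\mathcal B_\gamma$ with finite $C(\theta)$ holds **if and only if** $\theta<1$. The printed constant $C=1$ is valid up to $\theta=\sqrt3/2$ and invalid near $\theta=1$. We do not locate the exact point between these at which it stops being valid.

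**The failure affects rates.** Take $K=I_n$, $w_i=\pm1$ and $\delta=\frac12n^{-1/2}$. Then $\gamma=\|g\|_n=n^{-1/2}$ and $q=1/3$. For fixed $\sigma>0$ and $R$ the estimator is therefore inconsistent, although $\mathcal B_\gamma=O(n^{-1/2})$.

**The factor $m$ is needed.** Take $K=I_n$ and $w=(\sqrt n,0,\dots,0)$, so that $\gamma=m=n^{-1/2}$. For any constant $C$, the radius $\delta=C\gamma$ has $\theta>1$ once $n>C^2$.

### 4.3 High-probability bounds

The dimension-free rate that Ribeiro et al. (2025) draw from their theorem remains valid, provided the constant in $\delta\propto n^{-1/2}$ is large enough.

> **Proposition 3 (Gaussian noise).** Replace the assumption $\|w\|_n=1$ by $w\sim N(0,I_n)$. Let $M,u>0$, suppose $\operatorname{tr}K\le nM^2$, and set $\delta=2(1+u)M/\sqrt n$. With probability at least $1-e^{-u^2/2}-2e^{-n/50}$,
>
> $$\mathcal E\le12\sigma\delta R+4\delta^2R^2 .$$

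### 4.4 Further comments

The following variants use the same argument. Appendix A.4 gives the changes.

**Arbitrary radius.** The printed bound can also be repaired by adding a term. For every $\delta>0$,

$$
\mathcal E\le\tfrac14\mathcal B_\gamma+\sigma^2\gamma^2/\delta^2. \tag{7}
$$

The coefficient of the added term is optimal, as the example of Section 3 shows when $R\to0$ and $\delta\uparrow1$.

**Misspecified models.** Let $f^*$ be arbitrary, and let $f\in\mathcal H$ be any function with $\|f\|_{\mathcal H}\le R$. Then

$$
(1-\theta^2)\,\mathcal E\le2\sigma R(\gamma+m\delta)+\big(\|f-f^*\|_n+\delta R\big)^2. \tag{8}
$$

**Other norms and multiple kernels.** The proof of Theorem 1 uses only (2) and (3), so it applies to any norm. This covers adversarial linear regression. It also covers the multiple kernel objective with norm $\sum_j\|f_j\|_{\mathcal H_j}$, for which $\gamma$ is the largest of its values on the spaces $\mathcal H_j$.

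## 5 Related work

**Adversarial kernel training.** The estimator, the quantities $\gamma$ and $\beta$, and the statement (4) are due to Ribeiro et al. (2025). Their proof already contains the comparison $L(\hat f)\le L(f^*)$ and the triangle inequality $\sigma m\le s+\sqrt{\mathcal E}$. They apply the latter to the penalty. This creates a cross term $2t\sqrt{\mathcal E}$, which they control with a norm bound. We apply it to the noise term, where the cross term is only $2\theta t\sqrt{\mathcal E}$ and can be absorbed. This is the new step in our proof.

**Adversarial training in linear models.** The critical radius comes from this literature. Ribeiro et al. (2023, Proposition 3) characterize when zero is a minimizer. For $f^*=0$ their criterion reads $\theta\le1$, and Proposition 2(a) is a quantitative version of its necessity. For $\ell_\infty$ attacks, their Theorem 2 gives $\mathcal E\le8\sigma m\delta R+80\delta^2R^2$ when $\theta<1/3$. Xie and Huo (2024) obtain fast sparse rates under $\theta\le1/2$ and a restricted eigenvalue condition.

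**Distributionally robust regression.** The closest result is Theorem 2 of Stefansson et al. (2026), which covers a family of Wasserstein-robust linear estimators. In the adversarial case it gives $\mathcal E\le6\sigma m\delta R+2\delta^2R^2$ for $\theta<1/2$. Their Lemma 1 is our inequality (S.1) with the penalty discarded, which is also all that (6) needs. Their Lemma 2, proved through two further lemmas, then bounds the norm of the estimator. Keeping the penalty makes that lemma unnecessary. In their range, (5) gives $\mathcal E\le4\sigma m\delta R+\frac43\delta^2R^2$, and it stays informative for all $\theta<1$.

**Slow rates for the Lasso.** Letting a penalty absorb the noise term is the classical route to the Lasso slow rate (Bühlmann and van de Geer, 2011, Chapter 6). Tuning without the noise level is the defining feature of the square-root Lasso (Belloni et al., 2011). Compared with the Lasso, the difficulty here is that the penalty weight $s$ depends on the estimator and can vanish.

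## 6 Conclusion and future work

Both excess risk bounds for adversarial kernel training follow from one comparison of objective values. The bound in $\beta$ holds for every radius. The bound in $\gamma$ holds, up to a factor depending only on $\theta$, exactly when the radius exceeds $\gamma/m$. It remains to determine the optimal growth of this factor as $\theta\uparrow1$, and whether the same cancellation simplifies the proofs of fast rates.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Put $e=\|\hat f-f^*\|_n$, $\;s=\frac1n\sum_i|y_i-\hat f(x_i)|$ and $t=\delta\|\hat f\|_{\mathcal H}$. Expanding $L(\hat f)\le L(f^*)$ with (2) and cancelling $\sigma^2\|w\|_n^2$ gives

$$
e^2+2st+t^2\le2\sigma\langle w,\hat f-f^*\rangle_n+2\sigma m\delta R+\delta^2R^2. \tag{S.1}
$$

**The bound in $\gamma$.** We may assume $\theta\le1$, since otherwise the left side of (5) is at most zero. From $\sigma w=(y-\hat f)+(\hat f-f^*)$ we get $\sigma m\le s+e$. Therefore

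$$
2\sigma\langle w,\hat f\rangle_n\le2\sigma\gamma\|\hat f\|_{\mathcal H}=2\theta\,\sigma m\,t\le2\theta(s+e)t\le2st+t^2+\theta^2e^2. \tag{S.2}
$$

Insert (S.2) and $-\langle w,f^*\rangle_n\le\gamma R$ into (S.1). The terms $2st+t^2$ cancel, leaving

$$
(1-\theta^2)e^2\le2\sigma R(\gamma+m\delta)+\delta^2R^2 .
$$

**The bound in $\beta$.** In (S.1), drop $2st+t^2$ and use

$$
2\sigma\langle w,\hat f-f^*\rangle_n\le2\sigma\beta e\le\tfrac12e^2+2\sigma^2\beta^2 .
$$

This gives $e^2\le4\sigma m\delta R+2\delta^2R^2+4\sigma^2\beta^2$.

The comparisons with $\mathcal B_\gamma$ and $\mathcal B_\beta$ follow from $m\le1$ and $\delta\le\delta+\gamma$. Finally, $\theta\le\sqrt3/2$ gives $1-\theta^2\ge1/4$, and hence (4). ∎

### A.2 Proof of Proposition 2

**Part (a).** The function $g$ exists: it is the normalization of $\sum_iw_i\phi(x_i)$. For $c\ge0$, expanding the square and using $\frac1n\sum_i|\sigma w_i-cg(x_i)|\le\sigma m+c\|g\|_n$ gives

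$$
\big\|\,|\sigma w-cg|+\delta c\,\big\|_n^2\le\sigma^2-2c\sigma(\gamma-m\delta)+c^2(\|g\|_n+\delta)^2 .
$$

At $c=\sigma q/(\|g\|_n+\delta)$ the right side equals $\sigma^2(1-q^2)$. Since $\|f^*+cg\|_{\mathcal H}\le R+c$, the triangle inequality yields

$$
\sigma-\sqrt{\mathcal E}\le\|y-\hat f\|_n\le\sqrt{L(\hat f)}\le\sqrt{L(f^*+cg)}\le\sigma\sqrt{1-q^2}+\delta R .
$$

The lower bound follows from $\sqrt{1-q^2}\le1-q^2/2$. As $R\to0$, the number $q$ stays fixed while $\mathcal B_\gamma\to0$.

**Part (b).** Take the linear kernel on $\mathbb R$, with $n=2$, $\delta=1$, $\sigma=5$ and $w=(7/5,1/5)$. For $b\in\{0,1\}$ and small $\epsilon>0$, set

$$
(a_1,a_2)=(-\epsilon,\;7\epsilon-b\epsilon^2),\qquad x_i=1+a_i,\qquad f^*(x)=\epsilon x .
$$

Then $m=4/5$, $\gamma=(8-b\epsilon^2)/10$ and $\theta=1-b\epsilon^2/8$. The observations are $y=(7+\epsilon x_1,\;1+\epsilon x_2)$.

For $0<c<1/2$, both residuals of $x\mapsto cx$ are positive, so its loss is $\frac12\sum_i(y_i-ca_i)^2$. This quadratic has its strict minimum at

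$$
\hat c=\frac{\sum_iy_ia_i}{\sum_ia_i^2}=\frac{(6-b)\epsilon^2+O(\epsilon^3)}{50\epsilon^2+O(\epsilon^3)}\longrightarrow\frac{6-b}{50}\in(0,\tfrac12).
$$

By convexity of $L$, $\hat c$ is the unique global minimizer for small $\epsilon$. Hence $\mathcal E\to(6-b)^2/2500>0$, whereas $\mathcal B_\gamma=O(\epsilon)$. The choices $b=0$ and $b=1$ give the two claims. ∎

### A.3 Proof of Proposition 3

We use Gaussian concentration (Wainwright, 2019, Theorem 2.26). If $h$ is $\ell$-Lipschitz for the Euclidean norm and $w\sim N(0,I_n)$, then $h(w)-\mathbb Eh(w)$ is sub-Gaussian with parameter $\ell$. In particular, it exceeds $r\ge0$ with probability at most $e^{-r^2/(2\ell^2)}$.

By the reproducing property, $\gamma=\sqrt{w^\top Kw}/n$. Both its mean and its Lipschitz constant are at most $\sqrt{\operatorname{tr}K}/n\le M/\sqrt n$. So $\gamma\le\delta/2$ except with probability at most $e^{-u^2/2}$.

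The variable $m$ has mean $\sqrt{2/\pi}$ and is $n^{-1/2}$-Lipschitz. Taking $r=1/5$ in both directions shows that $0.59\le m\le1$ except with probability at most $2e^{-n/50}$.

When both events hold, $\theta\le0.5/0.59<\sqrt3/2$. The first inequality in (5) did not use $\|w\|_n=1$, so

$$
\mathcal E\le4\big(2\sigma R\cdot\tfrac32\delta+\delta^2R^2\big)=12\sigma\delta R+4\delta^2R^2. \qquad ∎
$$

### A.4 Proofs of (7) and (8)

For (7), replace (S.2) by $2\sigma\langle w,\hat f\rangle_n\le2(\sigma\gamma/\delta)\,t\le t^2+\sigma^2\gamma^2/\delta^2$, and drop $2st$ from (S.1).

For (8), put $a=\|f-f^*\|_n$. Since $\frac1n\sum_i|y_i-f(x_i)|\le\sigma m+a$, expanding $L(\hat f)\le L(f)$ gives

$$
e^2+2st+t^2\le2\sigma\langle w,\hat f-f\rangle_n+2\sigma m\delta R+(a+\delta R)^2 .
$$

As before, we may assume $\theta\le1$. Inserting (S.2), which does not use $f^*\in\mathcal H$, and $-\langle w,f\rangle_n\le\gamma R$ gives (8). ∎
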